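\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nn}[1]{\|#1\|_\bullet}

\title{Gradient Descent Learns Shallow Quadratic Networks\\ at the Identifiability Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study plain gradient descent on the empirical risk of a shallow network with quadratic activation and planted weights $W^*\in\R^{m\times d}$. Gamarnik, K{\i}z{\i}lda\u{g} and Zadik showed that $N^*=d(d+1)/2$ samples identify a full-rank teacher. Their polynomial-time guarantee for gradient descent needs more than $d^{18}$ samples and an initialization below an energy barrier, which they provide for random teachers with $m>Cd^2$.

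First, we remove the condition on the initialization. Let $\kappa$ be the condition number of $(W^*)^TW^*$. For Gaussian data and bounded $\kappa$, $(\kappa+\delta)N^*$ samples suffice for gradient descent to cross the barrier in polynomial time from every full-rank initialization, and then to converge linearly. For random teachers with $m/d\to\infty$ and sub-Gaussian data, $(1+\delta)N^*$ samples suffice.

Next, for random teachers with $m\gg d^2/\log d$, we show that gradient descent from a multiple of the identity succeeds in polynomial time with exactly $N^*$ samples. No method succeeds with fewer.

Finally, for Gaussian data and a teacher of arbitrary conditioning, we show that $d^2\log^C(d\kappa)$ samples suffice from a multiple of the identity.
\end{abstract}

\tableofcontents

\section{Introduction}
A training set can determine a neural network long before a given algorithm is known to find it. Networks with quadratic activation are a natural place to examine this gap, because the number of samples that determines them is known exactly.

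Their empirical risk is non-convex, and gradient descent can in general spend exponential time near saddle points \cite{DJL}. We ask how many samples are needed to rule this out, without adding noise and without computing an initialization from the data.

\subsection{Model, Contributions, and Comparison with Earlier Work}
\paragraph{Model.} A matrix $W\in\R^{m\times d}$ with $m\ge d$ defines the network $f(W;X)=\|WX\|_2^2$. We observe $Y_i=f(W^*;X_i)$ for $1\le i\le N$. The coordinates of the $X_i$ are i.i.d.\ from a fixed sub-Gaussian law with mean $0$, variance $1$ and fourth moment $\mu_4>1$. The empirical and population risks are
\[
\widehat{\mathcal L}(W)=\frac1N\sum_{i\le N}(Y_i-f(W;X_i))^2,\qquad
\mathcal L(W)=\E(f(W^*;X)-f(W;X))^2 .
\]
Gradient descent is the iteration $W_{n+1}=W_n-\frac h8\nabla\widehat{\mathcal L}(W_n)$. We write
\[
A_n=W_n^TW_n,\quad A^*=(W^*)^TW^*,\quad \Delta_n=A_n-A^*,\quad
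\sigma=\lambda_{\min}(A^*),\quad \kappa=\|A^*\|/\sigma .
\]

\paragraph{Contributions.} We prove three global convergence theorems, each with running time logarithmic in the inverse accuracy. Here $N^*=d(d+1)/2$.
\begin{center}\small
\begin{tabular}{lllll}
&teacher&initialization&data&samples\\\hline
\cite[Thm.~2.6]{GKZ}&full rank&below the barrier&sub-Gaussian&$>d^{18}$\\
\cite[Thms.~2.6, 2.8]{GKZ}&random, $m>Cd^2$&$A_0=mI$&sub-Gaussian&$>d^{18}$\\
Theorem \ref{A}&$\kappa$ bounded&any full-rank&Gaussian&$(\kappa+\delta)N^*$\\
Theorem \ref{A}&random, $m\gg d$&any full-rank&sub-Gaussian&$(1+\delta)N^*$\\
Theorem \ref{B}&random, $m\gg d^2/\log d$&$A_0=mI$&bounded density&$N^*$\\
Theorem \ref{C}&any $\kappa$&$A_0=\gamma I$&Gaussian&$d^2\log^C(d\kappa)$
\end{tabular}
\end{center}
The first theorem rests on a property of the landscape \emph{above} the barrier: wherever the gradient is small, a gradient step increases $\log\det A_n$. The determinant is bounded, so the trajectory cannot linger near saddle points.

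\paragraph{Comparison with \cite{GKZ}, \cite{SVZ} and \cite{LMZ}.} Gamarnik, K{\i}z{\i}lda\u{g} and Zadik \cite{GKZ} identified $N^*$ and the energy barrier that separates rank-deficient matrices from the teacher. They proved the first two rows of the table, with running time polynomial in the inverse accuracy. Theorem \ref{B} closes the gap between their algorithmic and information-theoretic sample sizes, for their teacher and their initialization.

Sarao Mannelli, Vanden-Eijnden and Zdeborov\'a \cite{SVZ} showed that gradient flow from a random point converges to zero empirical risk. Their argument uses the stable manifold theorem and gives no rate; their rates concern the population risk. Li, Ma and Zhang \cite{LMZ} proved a polynomial-time guarantee for a modified gradient descent from a small initialization. They use $\widetilde O(dr^5\kappa^6)$ samples at rank $r$, which is $\widetilde O(d^6\kappa^6)$ here.

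\paragraph{Further relevant prior work.} With a spectral initialization and bounded $\kappa$, Li, Ma, Chen and Chi \cite{LMCC} need $O(dr^4\log d)$ samples; see \cite{Ch} for a recent local analysis. For dense Gaussian sensing matrices and a spectral initialization, St\"oger and Zhu \cite{SZ} need $O(rd\kappa^2)$. Strict saddle results such as \cite{SJL} give running-time bounds once noise is added to the algorithm \cite{JGN}. The population flow is analyzed in \cite{MBB1}. In the regime $N\asymp d^2$, \cite{ETZK} describes the regularized minimizers, and \cite{MBB2} studies the empirical flow by non-rigorous methods of statistical physics.

Several of our tools are adapted from earlier work. The angle estimate in Lemma \ref{key} is of Kantorovich type. Bregman divergences are familiar potentials when the measurements commute, the setting of \cite{GWB}. Lemma \ref{edges} uses the barrier method of \cite{BSS,SV,CT}. Lemma \ref{stab} combines the classical linearization of a Riccati equation with Levinson's diagonalization \cite{Lev}. The resampling step in the proof of Theorem \ref{C} is inspired by the leave-one-out and virtual sequences of \cite{MWCC,SZ}.

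\paragraph{Paper organization.} Section \ref{main} states the theorems, Section \ref{aux} states the auxiliary results, and Section \ref{proofs} contains all proofs.

\paragraph{Notation.} The space $\mathcal S$ of symmetric $d\times d$ matrices has dimension $N^*$ and inner product $\ip UV=\tr(UV)$. Its identity map is $\Id$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We put $\|U\|_0^2=\|U\|_F^2+\frac12(\tr U)^2$ and
\[
\nu_-=\min\{1,\tfrac{\mu_4-1}2\},\qquad \nu_+=\max\{1,\tfrac{\mu_4-1}2\},\qquad \nu=\nu_+/\nu_- .
\]
For Gaussian data $\nu=1$. Constants $c,C>0$ change from line to line and may depend on the laws and parameters declared fixed. Asymptotics refer to $d\to\infty$.

\section{Main Results}\label{main}
We state our bounds in terms of $\|\Delta_n\|_0^2$. This controls the generalization error, since $\mathcal L(W_n)\le2\nu_+\|\Delta_n\|_0^2$ by \eqref{pop} below.

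\subsection{Convergence from an Arbitrary Initialization}
\begin{theorem}\label{A}
\begin{itemize}
\item[(a)] Fix $\kappa_0\ge1$ and $\alpha>1$ such that
\begin{equation}\label{cond}
\sqrt\nu\,(\sqrt\alpha+1)(\sqrt{\kappa_0}-1)<(\sqrt\alpha-1)(\sqrt{\kappa_0}+1).
\end{equation}
For Gaussian data this says $\alpha>\kappa_0$. Let $N\ge\alpha N^*$. With probability $1-o(1)$ the following holds simultaneously for all teachers with $\kappa\le\kappa_0$ and all $W_0$ of rank $d$. Put $R=(\|A^*\|+\|A_0\|)/\sigma$ and let $0<h\le c/(d^3R^2\sigma)$. Then
\[
\|\Delta_n\|_0^2\le\sigma^2e^{-ch\sigma(n-n_0)}\quad\text{for all}\quad
n\ge n_0:=\frac{Cd}{h\sigma}\Big(d^2R^2+\log_+\frac{\sigma}{\lambda_{\min}(A_0)}\Big).
\]
\item[(b)] Let the data be Gaussian, let $\kappa_0\ge1$ depend arbitrarily on $d$, and let $N\ge C'd^2\min\{\kappa_0,d\}$ for a large absolute constant $C'$. Then the same conclusion holds with $c/\sqrt d$ and $Cd^{3/2}$ in place of $c$ and $C$, which are now absolute.
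\end{itemize}
\end{theorem}
The proof is in Section \ref{pfA}.

The smallest singular value of $W_0$ enters only through its logarithm, so the running time stays polynomial even if $W_0$ is exponentially close to a saddle point.

Suppose that $W^*$ has i.i.d.\ centered entries with finite fourth moment. If $m/d\to y>1$, then $\kappa\to(\frac{\sqrt y+1}{\sqrt y-1})^2$ by \cite{BY}, so $O(d^2)$ Gaussian samples suffice. If $m/d\to\infty$, then $\kappa\to1$, and \eqref{cond} can be met for every $\alpha>1$ and every $\nu$. This gives the fourth row of the table.

\subsection{Critical Number of Training Samples}
For wide random teachers no excess of samples is needed.
\begin{theorem}\label{B}
Suppose that the law of the data coordinates has a bounded density. Let $W^*$ be independent of the data, with i.i.d.\ entries from a fixed law of mean $0$, variance $1$ and finite fourth moment. Assume $m\log d/d^2\to\infty$.
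\begin{itemize}
\item[(a)] Let $N\ge N^*$, $A_0=mI$ and $0<h\le1/(md^2)$. With probability $1-o(1)$,
\[
\|\Delta_n\|_0^2\le m^2d^{24}\exp(-hmn/d^{22})\qquad\text{for all }n\ge0 .
\]
\item[(b)] If $N<N^*$ and the entries of $W^*$ have a density, then any measurable function of the training data equals $A^*$ with probability zero.
\end{itemize}
\end{theorem}
The proof is in Section \ref{pfB}. Part (b) is the dimension count of \cite{GKZ}, included to show that (a) is exact.

\subsection{Teachers of Arbitrary Conditioning}
From a multiple of the identity, the dependence on $\kappa$ becomes polylogarithmic. By scaling we may assume $\|A^*\|,\|A_0\|\le1$.
\begin{theorem}\label{C}
There are absolute constants $C_0,c,d_0>0$ with the following property. Let the data be Gaussian and $d\ge d_0$. Fix a teacher of any rank with $\|A^*\|\le1$, and let $A_0=\gamma I$ with $0<\gamma\le1$. Fix $T\ge\max\{d,1/\gamma\}$ and $0<h\le T^{-C_0}$. If $N\ge d^2\log^{C_0}T$, then with probability at least $1-3e^{-cd}$,
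\[
\|\Delta_n\|\le\frac{\log^4T}{hn}\qquad\text{whenever }0<hn\le T/2 .
\]
If in addition $\sigma>0$ and $T\ge(d/\sigma)^2$, then on the same event $\|\Delta_n\|_0^2\le\sigma^2e^{-\sigma(hn-T)/2}$ whenever $hn\ge T$.
\end{theorem}
The proof is in Section \ref{pfC}.

We have not optimized the exponents in these theorems. We do not know whether $(1+\delta)N^*$ samples suffice for polynomial-time convergence at every fixed $\kappa$.

\section{Auxiliary Results}\label{aux}
The lemmas of this section are proved in Section \ref{pfaux}.

\subsection{The Dynamics of the Gram Matrix}
Define self-adjoint operators on $\mathcal S$ by
\[
HU=\frac1{2N}\sum_{i\le N}(X_i^TUX_i)X_iX_i^T,\qquad H_0U=U+\tfrac12(\tr U)I .
\]
Thus $\|U\|_0^2=\ip U{H_0U}$ and $\Id\preceq H_0\preceq\frac{d+2}2\Id$. The identity $\E(X^TUX)^2=(\tr U)^2+2\|U\|_F^2+(\mu_4-3)\sum_jU_{jj}^2$ of \cite[Theorem 3.1]{GKZ} gives
\begin{equation}\label{pop}
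\nu_-H_0\preceq\E H\preceq\nu_+H_0 .
\end{equation}
For $A\succeq0$ put
\[
\Delta=A-A^*,\qquad G=H\Delta,\qquad \varphi=\ip\Delta G,\qquad e=\tr(GAG).
\]
A subscript $n$ means evaluation at $A_n$. We have $\widehat{\mathcal L}(W_n)=2\varphi_n$ and $\nabla\widehat{\mathcal L}(W_n)=8W_nG_n$. Hence
\[
A_{n+1}=(I-hG_n)A_n(I-hG_n).
\]
\begin{lemma}\label{descent}
Suppose $a\,\Id\preceq H\preceq\beta\,\Id$ with $a>0$.
\begin{itemize}
\item[(a)] $a\varphi\le\|G\|_F^2\le\beta\varphi$ and $e\ge\lambda_{\min}(A)\|G\|_F^2$.
\item[(b)] If $h(\beta\|A_n\|+\|G_n\|)\le1/5$, then $\varphi_{n+1}\le\varphi_n-2he_n$.
\item[(c)] Let $\rho=\|A^*\|+\sqrt{\varphi_0/a}$ and $h\le1/(10\beta\rho)$. Then $\|A_n\|\le\rho$ and the hypothesis of (b) holds for all $n$. If $\varphi_n\le a\sigma^2/4$, then $\varphi_{n+1}\le(1-ha\sigma)\varphi_n$.
\end{itemize}
\end{lemma}

\subsection{Results from Random Matrix Theory}
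\begin{theorem}[{\cite[Theorem 1]{ALPT}}]\label{alpt}
Let $y_1,\dots,y_N$ be i.i.d.\ in $\R^D$, with $D\le N$, and let $\psi,K\ge1$. Suppose that $\|\ip{y_1}x\|_{\psi_1}\le\psi$ for all unit $x$, and that $\max_i\|y_i\|_2\le K(ND)^{1/4}$ with probability at least $1-e^{-\sqrt D}$. Then with probability at least $1-2e^{-c\sqrt D}$,
\[
\Big\|\frac1N\sum_iy_iy_i^T-\E y_1y_1^T\Big\|\le C(\psi+K)^2\sqrt{D/N}.
\]
\end{theorem}
\begin{lemma}\label{conc}
Let $\mathcal P$ be the space of quadratic forms on $\R^d$, or its sum with the constants, and let $N\ge\dim\mathcal P$. With probability at least $1-2e^{-cd}$, all $p,q\in\mathcal P$ satisfy
\[
\Big|\frac1N\sum_ip(X_i)q(X_i)-\E p(X)q(X)\Big|\le\frac{Cd}{\sqrt N}\|p(X)\|_{L^2}\|q(X)\|_{L^2}.
\]
\end{lemma}
The constant in \eqref{cond} requires the precise edges of the spectrum.
\begin{lemma}\label{edges}
Fix $\alpha>1$ and $\delta>0$, and let $N\ge\alpha N^*$. With probability $1-o(1)$,
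\[
\big((1-\alpha^{-1/2})^2-\delta\big)\E H\preceq H\preceq\big((1+\alpha^{-1/2})^2+\delta\big)\E H .
\]
\end{lemma}
\begin{lemma}\label{least}
If the data coordinates have a bounded density and $N\ge N^*$, then $d^{-21}\Id\preceq H\preceq Cd\,\Id$ with probability $1-o(1)$.
\end{lemma}
These lemmas also improve the result of \cite{GKZ} below the barrier, for every $\kappa$ and $\nu$. The hypothesis there reads $\varphi_0<(\nu_-/2+o(1))\sigma^2$. If $N\ge12N^*$, Lemma \ref{edges} allows $a=0.505\nu_-$. Then $\|\Delta_n\|_F\le0.996\sigma$ for all $n$, and Lemma \ref{descent} gives linear convergence.

We use two further standard facts. For every $p<\infty$, polynomials of degree at most four in the data coordinates satisfy $\|F\|_{L^p}\le C_p\|F\|_{L^2}$ \cite[Section 3]{MOO}. Triangular truncation of $d\times d$ matrices has norm at most $C\log d$ with respect to $\|\cdot\|$ \cite{KP}.

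\section{Proofs}\label{proofs}
\subsection{Proofs of Auxiliary Results}\label{pfaux}
\subsubsection*{Proof of Lemma \ref{descent}}
Part (a) follows from $aH\preceq H^2\preceq\beta H$ and the definition of $e$. For (b), drop the index $n$ and write the increment of $A$ as $Z=-h(GA+AG)+h^2GAG$. Then $\|Z\|_F\le3h\|AG\|_F\le3h\sqrt{\|A\|e}$, so
\[
\varphi_{n+1}-\varphi_n=2\ip GZ+\ip Z{HZ}\le-he\,(4-2h\|G\|-9h\beta\|A\|)\le-2he .
\]
For (c), $\varphi_n\le\varphi_0$ implies $\|A_n\|\le\rho$ and $\|G_n\|\le\beta\rho$, so induction applies. If $\varphi_n\le a\sigma^2/4$, then $A_n\succeq\frac\sigma2I$ and $e_n\ge a\sigma\varphi_n/2$.\qed

\subsubsection*{Proof of Lemma \ref{conc}}
Let $y_i$ list the values at $X_i$ of an $L^2$-orthonormal basis of $\mathcal P$. A unit element of $\mathcal P$ has the form $p_0+\ip U{xx^T-I}$ with $|p_0|\le1$ and $\|U\|_F\le C$. The Hanson--Wright inequality bounds its $\psi_1$ norm by a constant. The same representation gives $\|y_i\|_2\le C(\|X_i\|_2^2+d)$. With $D=\dim\mathcal P\asymp d^2$ and $K$ a large constant, the norm condition of Theorem \ref{alpt} therefore fails with probability at most $N\exp(-cK(ND)^{1/4})\le e^{-\sqrt D}$.\qed

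\subsubsection*{Proof of Lemma \ref{edges}}
By Lemma \ref{conc} we may assume $N\le Cd^2$. The vectors $y_i=(2\E H)^{-1/2}(X_iX_i^T)\in\R^{N^*}$ are isotropic, and we must locate the spectrum of $\frac1N\sum_iy_iy_i^T$.

We first show that every symmetric $B$ satisfies
\begin{equation}\label{var}
\operatorname{Var}(y^TBy)\le Cd\|B\|_F^2 .
\end{equation}
Let $m_k$ be the largest second moment of a form of degree $k$ in $X$ whose symmetric coefficient tensor has Euclidean norm one. Expand such a form in powers of one coordinate. The coefficients of the positive powers are forms of lower degree, given by slices of the tensor. The Efron--Stein inequality thus bounds the variance by $C\max_{j<k}m_j$ for $k\le4$. For $k=2,3$ the mean is $O(\sqrt d)$, and $m_0=m_1=1$. Hence $m_2,m_3\le Cd$. Since $y^TBy$ is a quartic form whose tensor has norm at most $C\|B\|_F$, \eqref{var} follows.

Fix a sign $s=\pm1$. Put $p=1/(\sqrt\alpha-s)$, $u=1/(1+sp)-s\delta$, and
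\[
M_n=\frac{N^*}pI+s\sum_{i\le n}(y_iy_i^T-uI).
\]
Since $su-1/(\alpha p)=s(1-s\alpha^{-1/2})^2-\delta$, it suffices to show that $M_N\succ0$ with probability $1-o(1)$ for both signs. Choose a constant $\theta>0$ such that $1+sq\ge c$ and $s/(1+sq)\ge su+\delta/2$ for all $0\le q\le p+3\theta$.

Let $R_n=M_n^{-1}$ and $v_n=\tr R_n^2$. Suppose that $M_n\succ0$, $\tr R_n\le p+\theta$ and $v_n\le d^{-3/2}$. Then $\|R_n\|=o(1)$, so $R=(M_n-suI)^{-1}$ is positive definite, and
\[
\tr R=\tr R_n+(su+o(1))v_n,\qquad \tr R^2=v_n+2su\tr R^3+O(v_n^2).
\]
Write $y=y_{n+1}$ and $q=y^TRy$. By \eqref{var} and the equivalence of moments, $q\le p+3\theta$ with conditional probability at least $1-d^{-3}$. In that case $M_{n+1}\succ0$ and $R_{n+1}=R-\frac s{1+sq}Ryy^TR$. Therefore
\begin{align*}
\tr R_{n+1}-\tr R_n&\le\xi_n:=\tr R-\tr R_n-(su+\delta/2)\,y^TR^2y,\\
\log(v_{n+1}/v_n)&\le\xi_n':=\big(\tr R^2-v_n-2su\,y^TR^3y+C(y^TR^2y)^2\big)/v_n .
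\end{align*}
For $B\succeq0$ we have $\|y^TBy\|_{L^4}\le C\tr B$. Conditionally on the past, and without restricting $q$, this gives
\[
\E\xi_n\le-\delta v_n/3,\qquad \E\xi_n^2\le Cv_n^2,\qquad \E\xi_n'\le Cv_n,\qquad \E(\xi_n')^2\le Cv_n .
\]
Stop the process as soon as one of the following occurs:
\[
q>p+3\theta,\qquad \tr R_n+\frac\delta3\sum_{j<n}v_j>p+\theta,\qquad v_n>d^{-3/2}.
\]
Stopping for the first reason has probability at most $Nd^{-3}$. Since $\tr R_0=p$, Doob's inequality bounds the probability of stopping for the second reason by $CNd^{-3}$. Up to the stopping time $\sum_jv_j\le C$, so $\sum_j\xi_j'$ has drift bounded above and a martingale part of bounded variance. As $v_0=p^2/N^*$, the third reason requires this sum to exceed $\frac12\log d-C$, which has probability $o(1)$.\qed

\subsubsection*{Proof of Lemma \ref{least}}
Lemma \ref{conc} gives the upper bound, and the lower bound when $N\ge Cd^2$. Let $N\le Cd^2$, and consider $Z_i=X_iX_i^T$ for $i\le N^*$. Fix $i$ and choose a unit $M\in\mathcal S$ that is orthogonal to the other $Z_j$ and independent of $X_i$.

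Some entry of $M$ has modulus at least $1/d$. Hence there is a unit vector $w$, supported on two coordinates, with $|w^TMw|\ge1/d$. Condition on the other coordinates of $X_i$. On each line parallel to $w$, the set $\{|x^TMx|\le s\}$ has length at most $4\sqrt{sd}$. The two free coordinates have a bounded joint density. Restricting them to the disc of radius $d$ gives
\[
\PP(|\ip M{Z_i}|\le s)\le Cd^{3/2}\sqrt s+Ce^{-cd^2}.
\]
Take $s=d^{-8}$. With probability $1-o(1)$, every $Z_i$ is at distance at least $s$ from the span of the others. The square matrix with rows $Z_i$ then has least singular value at least $s/\sqrt{N^*}$. So $\lambda_{\min}(H)\ge s^2/(2NN^*)\ge d^{-21}$.\qed

\subsection{Proof of Theorem \ref{A}}\label{pfA}
Put $\chi(\kappa)=\max\{2\sqrt\kappa/(1+\kappa),d^{-1/2}\}$. The main step is deterministic.
\begin{lemma}\label{key}
Suppose that $aH_0\preceq H\preceq bH_0$, that $\kappa\le\kappa_0$, and that
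\[
2g:=\chi(\kappa_0)-\frac{b-a}{b+a}>0 .
\]
Then every $A\succeq0$ with $\varphi\ge a\sigma^2/4$ satisfies
\[
\tr G\le-\frac{ag\sigma}8+\frac{Ke}{\sigma^2},\qquad\text{where}\quad K=\frac{2(b/a+2d)}{ag^2}.
\]
\end{lemma}
\begin{proof}
Note that $g\le1/2$. Let $P$ be the spectral projection of $A$ onto $[0,g\sigma)$, and let $k$ be its rank. If $k=0$, then $a^2\sigma^2/4\le\|G\|_F^2\le e/(g\sigma)$. Hence
\[
\tr G+\frac{ag\sigma}8\le2\sqrt d\,\|G\|_F\le\frac{4\sqrt d\,e}{ag\sigma^2},
\]
which suffices.

Let $k\ge1$. Put $\Pi U=PUP$, $G'=\Pi G$ and $G''=G-G'$. Then
\begin{equation}\label{off}
\|G''\|_F^2\le2\|(I-P)G\|_F^2\le\frac{2e}{g\sigma}.
\end{equation}
On $\Pi\mathcal S$ define $J=(\Pi H^{-1}\Pi)^{-1}$ and $J_0=(\Pi H_0^{-1}\Pi)^{-1}$. Then $aJ_0\preceq J\preceq bJ_0$. Since $H_0^{-1}U=U-\frac{\tr U}{d+2}I$,
\[
J_0U=U+\frac{\tr U}{d+2-k}P .
\]
Write $|U|^2=\ip U{J_0U}$ and $B=-\Pi\Delta$. Applying $J\Pi$ to $\Delta=H^{-1}G$ gives
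\begin{equation}\label{split}
G'=-JB-J\Pi H^{-1}G''.
\end{equation}

On the range of $P$, the eigenvalues of $B$ lie between $x=(1-g)\sigma$ and $y=\kappa_0\sigma$. Summing $(y-\lambda)(\lambda-x)\ge0$ over them gives
\[
(x+y)\tr B\ge\|B\|_F^2+kxy\ge2\sqrt{kxy}\,\|B\|_F .
\]
Also $\tr B\ge\|B\|_F$. So the cosine of the Frobenius angle between $P$ and $B$ is at least $\chi(y/x)\ge\sqrt{1-g}\,\chi(\kappa_0)\ge\chi(\kappa_0)-g$. The operator $J_0$ stretches $P$ and fixes its orthogonal complement, so the angle is no larger in the inner product of $J_0$. Consequently
\[
\ip P{JB}\ge\frac{a+b}2\ip P{J_0B}-\frac{b-a}2|P||B|\ge ag|P||B|\ge\frac{ag\sigma}2|P|^2 .
\]
The last step uses $|B|\ge\ip P{J_0B}/|P|=|P|\tr B/k$.

By the Cauchy--Schwarz inequality for $H^{-1}$,
\[
|\ip{JP}{H^{-1}G''}|\le\ip P{JP}^{1/2}\ip{G''}{H^{-1}G''}^{1/2}\le\sqrt{b/a}\,|P|\,\|G''\|_F .
\]
Take the inner product of \eqref{split} with $P$, and use $\tr G''\le\sqrt d\|G''\|_F$ and $|P|\ge1$:
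\[
\tr G\le-\frac{ag\sigma}2|P|^2+\big(\sqrt{b/a}\,|P|+\sqrt d\big)\|G''\|_F
\le-\frac{ag\sigma}8+\frac{b/a+2d}{ag\sigma}\|G''\|_F^2 .
\]
Now apply \eqref{off}.
\end{proof}

We check the hypothesis of the lemma. The inequality $\frac{b-a}{b+a}<\frac{2\sqrt{\kappa_0}}{1+\kappa_0}$ is equivalent to $\sqrt{b/a}\,(\sqrt{\kappa_0}-1)<\sqrt{\kappa_0}+1$. In case (a), \eqref{cond}, \eqref{pop} and Lemma \ref{edges} therefore give constants $a,b,g>0$. In case (b), $\chi(\kappa_0)\ge\min\{\kappa_0,d\}^{-1/2}$, so Lemma \ref{conc} allows $a,b=1\mp\chi(\kappa_0)/2$. Then $g\ge1/(4\sqrt d)$. Both events depend only on the $X_i$.

In Lemma \ref{descent} we can take $\beta\le Cd$, and we have $\varphi_0\le Cd^2R^2\sigma^2$ and $\rho\le CdR\sigma$. Our step size thus satisfies $h\le1/(10\beta\rho)$ and $h\beta\varphi_0\le ag\sigma/16$. In particular $\|hG_n\|\le1/5$. As long as $\varphi_n\ge a\sigma^2/4$, Lemmas \ref{key} and \ref{descent} give
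\begin{align*}
\log\det A_{n+1}-\log\det A_n&=2\log\det(I-hG_n)\ge-2h\tr G_n-2h^2\|G_n\|_F^2\\
&\ge\frac{hag\sigma}8-\frac K{\sigma^2}(\varphi_n-\varphi_{n+1}).
\end{align*}
Since $\|A_n\|\le\rho$, the number of such steps is at most
\[
\frac8{hag\sigma}\Big(d\log\frac\rho{\lambda_{\min}(A_0)}+\frac{K\varphi_0}{\sigma^2}\Big)\le n_0 .
\]
From then on $\varphi_n$ decays geometrically by Lemma \ref{descent}(c), and $\|\Delta_n\|_0^2\le\varphi_n/a$.\qed

\subsection{Proof of Theorem \ref{B}}\label{pfB}
\subsubsection*{Part (a)}
Divide $A_n$ and $A^*$ by $m$, and multiply $h$ by $m$. Now $A_0=I$, $A^*=I+B$ and $h\le d^{-2}$. With probability $1-o(1)$,
\begin{equation}\label{Bsmall}
\|B\|_F^2=o(\log d),\qquad \|B\|\le d^{-1/5}.
\end{equation}
To see this, note that $\E\|B\|_F^2\le Cd^2/m$, of which the diagonal contributes at most $Cd/m$. The off-diagonal part $B^\circ$ is an average of $m$ i.i.d.\ centered matrices $Z$ with $\E Z^2=(d-1)I$ and $\E\|Z\|_F^4\le Cd^4$. Hence $\E\tr(B^\circ)^4\le3d^3/m^2+Cd^4/m^3\le C\log^2d/d$. Markov's inequality gives \eqref{Bsmall}.

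Assume \eqref{Bsmall} and the event of Lemma \ref{least}, with $a=d^{-21}$ and $\beta=Cd$. Define
\[
\Phi(A)=\tr A-\log\det A-d,\qquad \Psi_n=\Phi(A_n)-\ip B{A_n-I}.
\]
Maximizing over $A\succ0$ shows that
\[
\ip{2B}{A-I}-\Phi(A)\le-2\tr B-\log\det(I-2B)\le4\|B\|_F^2 .
\]
So $\Psi_n\le1$ implies $\Phi(A_n)\le2+4\|B\|_F^2=o(\log d)$. Since $\Phi$ is the sum of $\lambda-1-\log\lambda$ over the eigenvalues, there is $M=d^{o(1)}$, with $M\ge1+\|B\|_F^2$, such that
\begin{equation}\label{trap}
\Psi_n\le1\quad\Longrightarrow\quad M^{-1}I\preceq A_n\preceq MI\ \text{ and }\ \|A_n-I\|_F\le M .
\end{equation}

We prove $\Psi_n\le1$ by induction, starting from $\Psi_0=0$. Suppose it holds for all $j<n$. Since $\varphi_0\le\beta M$ and $h\beta M=o(1)$, Lemma \ref{descent}(b) applies successively at these steps:
\begin{equation}\label{drop}
\varphi_j-\varphi_{j+1}\ge\frac{2h}M\|G_j\|_F^2\ge\frac{2ha}M\varphi_j .
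\end{equation}
Using $\Delta_j=A_j-I-B$, we also obtain
\begin{align*}
\Psi_{j+1}-\Psi_j&=\ip{I-B}{A_{j+1}-A_j}-2\log\det(I-hG_j)\\
&\le-2h\varphi_j+2h\tr\big(BG_j(A_j-I)\big)+4Mh^2\|G_j\|_F^2\\
&\le-h\varphi_j+2M\|B\|\,h\|G_j\|_F .
\end{align*}

It remains to bound $\sum_jh\|G_j\|_F$ while losing only a logarithm of $\beta/a$. Put $F=\sum_{j<n}h\varphi_j$ and $w_j=(j+1)h+1/\beta$. Summation by parts in \eqref{drop} gives
\[
\sum_{j<n}hw_j\|G_j\|_F^2\le M(F+\varphi_0/\beta)\le M(F+M).
\]
Over the indices with $jh\le d^{22}$ we have $\sum_jh/w_j\le C\log d$, and we use the Cauchy--Schwarz inequality. The other indices contribute at most $1$ in total, because $\|G_j\|_F\le\beta\sqrt Me^{-ajh/M}$ by \eqref{drop}. Therefore
\[
\Psi_n\le-F+CM\|B\|\big(\sqrt{M(F+M)\log d}+1\big).
\]
The maximum of the right side over $F\ge0$ is at most $d^{o(1)}\|B\|\le1$. This completes the induction.

So \eqref{drop} holds for all $j$, and $\|\Delta_n\|_0^2\le d\varphi_n/a\le d^{24}e^{-hn/d^{22}}$. Undoing the scaling proves (a).

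\subsubsection*{Part (b)}
The map $W\mapsto W^TW$ is a submersion at matrices of rank $d$, so $A^*$ has a density on $\mathcal S$. Given the $X_i$, the labels are $N<N^*$ linear functionals of $A^*$. The conditional law of $A^*$ thus has a density on an affine space of positive dimension, and has no atoms.\qed

\subsection{Proof of Theorem \ref{C}}\label{pfC}
We write $G$ as the sum of $\Delta$, a multiple of the identity, and a sampling error $E$. Three deterministic lemmas show that the trajectory converges as long as $E$ is small in operator norm. A resampling argument then shows that $E$ stays small.

\subsubsection*{Setup}
By rotation invariance, let $A^*=\operatorname{diag}(a_1,\dots,a_d)$ with $1\ge a_1\ge\dots\ge a_d\ge0$. Put
\[
\ell=\log T,\qquad t_0=T^{-3},\qquad \theta=\ell^{-C_1},\qquad \varepsilon=Cd/\sqrt N .
\]
All constants written $c,C$, including exponents, are absolute and independent of $C_1$. We choose $C_1$ large, then $C_0$ large, then $d_0$ large. In particular $\varepsilon\le\theta^2$.

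Let $\Sigma=\frac1N\sum_iX_iX_i^T$ and
\[
\mathcal EU=HU-U-\tfrac12\ip\Sigma UI=\frac1{2N}\sum_i(X_i^TUX_i)(X_iX_i^T-I)-U .
\]
Apply Lemma \ref{conc} to the polynomials $1$, $x^TUx$ and $\ip V{xx^T-I}$. It shows that the following event $\Omega$ has probability at least $1-2e^{-cd}$:
\[
\tfrac12H_0\preceq H\preceq2H_0,\qquad \|\Sigma-I\|_F\le\varepsilon,\qquad \|\mathcal EU\|_F\le\varepsilon\|U\|_0\ \text{ for all }U\in\mathcal S .
\]
Interpolate the iterates by $A(t_0+nh+s)=(I-sG_n)A_n(I-sG_n)$ for $0\le s\le h$. Time ranges over $[t_0,T]$. Along this path,
\[
G=\Delta+\tau I+E,\qquad\text{where}\quad \tau=\tfrac12\ip\Sigma\Delta,\quad E=\mathcal E\Delta .
\]
On $\Omega$, Lemma \ref{descent} gives the crude bounds $\|\Delta\|_0,\|A\|,|\tau|\le Cd$ and $\|G\|_F\le Cd^2$. Moreover $\dot A=-(\Gamma A+A\Gamma)$ with $\Gamma=G_n(I-sG_n)^{-1}$, and $\|\Gamma-G\|_F\le T^{-100}$ by the choice of $h$. The path therefore solves
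\begin{equation}\label{ode}
\dot A=-(\Gamma A+A\Gamma),\qquad \Gamma=A-A^*+\tau I+\widehat E,\qquad A(t_0)=\gamma I,
\end{equation}
with a symmetric forcing that satisfies $\|\widehat E-E\|_F\le T^{-100}$.

\subsubsection*{The unforced equation}
Let $\tau$ be any continuous function, and put $b(t)=\int_{t_0}^t\tau$. For zero forcing, the solution of \eqref{ode} is the diagonal matrix $\Lambda_\tau$ whose entries satisfy
\begin{equation}\label{diag}
\frac1{\lambda_j(t)}=\int_{[t_0,t]}e^{-2a_j(t-s)}w_t(ds),\qquad
w_t(ds)=e^{2(b(t)-b(s))}\big(\gamma^{-1}\delta_{t_0}(ds)+2\,ds\big).
\end{equation}
For $K>0$ this gives two comparisons:
\begin{equation}\label{comp}
\begin{aligned}
b(t)-b(s)\ge-K(t-s)/t\ \text{ for all }s\le t\quad&\Longrightarrow\quad\lambda_j(t)\le a_j+(K+1)/t,\\
b(t)-b(s)\le K(t-s)/t\ \text{ for all }s\le t\quad&\Longrightarrow\quad\lambda_j(t)\ge a_j-(K+4\ell)/t .
\end{aligned}
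\end{equation}
Indeed, put $\mu=a_j\pm K/t$ and $x=e^{-2\mu(t-t_0)}$. Then $1/\lambda_j$ is at least, respectively at most, $x/\gamma+(1-x)/\mu$. In the first case $\lambda_j\le\mu/(1-x)\le\mu+1/t$ if $t\ge2t_0$, and $\lambda_j\le\max\{\gamma,\mu\}$ otherwise. The second case is trivial unless $\mu t\ge4\ell$, and then $x/\gamma\le T^{-3}$.

The population flow is $\bar\Lambda=\Lambda_{\bar\tau}$, where $2\bar\tau=\tr(\bar\Lambda-A^*)$. Bars denote quantities attached to it.
\begin{lemma}\label{popl}
$|\bar\tau(t)|+\|\bar\Lambda(t)-A^*\|\le C\ell/t$ on $[t_0,T]$.
\end{lemma}
\begin{proof}
When $\bar b$ equals its running maximum, \eqref{diag} gives $\bar\lambda_j\le\max\{a_j,\gamma e^{-2\bar b}\}$, so $(e^{2\bar b})'\le d$. When it equals its running minimum, $\bar\lambda_j\ge\min\{a_j,\gamma e^{-2\bar b}\}$, so $\bar\tau\ge0$ if $e^{2\bar b}\le\gamma$. Hence $\gamma\le e^{2\bar b}\le1+dT$, and $\bar b$ has oscillation at most $2\ell$.

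Put $z_0=-\bar\tau$ and $z_j=\bar\lambda_j-a_j$. Then $\dot z_j=2\bar\lambda_j(z_0-z_j)$ and $\dot z_0=\sum_j\bar\lambda_j(z_j-z_0)$. So $\max_{j\ge0}z_j$ is non-increasing and $\min_{j\ge0}z_j$ is non-decreasing. In particular $|z_j|\le d$, which settles $t\le2t_0$.

For $t\ge2t_0$, maximize $\bar b(s)-40\ell(s/t-3/4)^2$ over $s\in[t_0,t]$. A maximizer $s$ lies in $(t/2,t)$. There $|\bar\tau(s)|\le20\ell/t$, and the first hypothesis in \eqref{comp} holds at time $s$ with $K=60\ell$. Thus $\max_jz_j\le C\ell/t$ at time $s$, and hence at time $t$. The same argument for $-\bar b$ bounds $\min_jz_j$ from below.
\end{proof}

\subsubsection*{Stability under forcing}
For a path $A$, put $k(t)=1+\sum_j\min\{1,t\lambda_j(A(t))\}$.
\begin{lemma}\label{stab}
Let $A,A'$ solve \eqref{ode} on $[t_0,t_1]$ with the same $\tau$ and with forcings $\widehat E,\widehat E'$. Suppose that on this interval
\[
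t|\tau|\le\ell^2,\qquad t\|\widehat E\|,\,t\|\widehat E'\|\le\ell^{-3},\qquad t\|A-A^*\|,\,t\|A'-A^*\|\le\ell^4 .
\]
\begin{itemize}
\item[(a)] If $\nn\cdot$ is the operator or the Frobenius norm, then $\sup_tt\nn{A-A'}\le\ell^C\sup_tt\nn{\widehat E-\widehat E'}$.
\item[(b)] We have $t\|\Lambda_\tau-A^*\|\le C\ell^3$. The ordered eigenvalues of $A$ and $\Lambda_\tau$ agree within a factor $2$, and $t|\tr A-\tr\Lambda_\tau|\le\ell^Ck(t)\sup_ss\|\widehat E(s)\|$.
\end{itemize}
\end{lemma}
\begin{proof}
Since $\log(t/s)\le8\ell(t-s)/t$, \eqref{comp} with $K=8\ell^3$ gives the first claim of (b). Put $\eta=\sup_tt\nn{\widehat E-\widehat E'}$.

\emph{Diagonalization.} For a matrix function $Z$ define
\[
(\mathcal KZ)_{ij}(t)=\begin{cases}
\int_{t_0}^te^{-|a_i-a_j|(t-s)}Z_{ij}(s)\,ds,&i\le j,\\[2pt]
-\int_t^{t_1}e^{-|a_i-a_j|(s-t)}Z_{ij}(s)\,ds,&i>j .
\end{cases}
\]
For $u\ge0$ the matrix $(e^{-u|a_i-a_j|})_{ij}$ is positive semidefinite with unit diagonal, so entrywise multiplication by it contracts both norms. With the bound on triangular truncation, $\sup_t\nn{\mathcal KZ}\le C\ell\int\nn Z$. Since $\int\|\widehat E\|\le4\ell^{-2}$, the contraction principle solves $U=I+\mathcal K(\widehat EU)$, and likewise for $U'$, with
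\[
\sup_t\|U-I\|\le C/\ell,\qquad \sup_t\nn{U-U'}\le C\ell^2\eta .
\]
Differentiation gives $\dot U=(\widehat E-A^*)U+UA^*$. So the propagator of $\widehat E-A^*$ is $U(t)e^{-(t-s)A^*}U(s)^{-1}$.

The inverse $Y=A^{-1}$ solves the linear equation
\[
\dot Y=2I+(\tau I+\widehat E-A^*)Y+Y(\tau I+\widehat E-A^*).
\]
With $\Lambda=\Lambda_\tau(t)$ and $F_s=\Lambda^{1/2}e^{-(t-s)A^*}$, it follows that
\begin{equation}\label{rep}
A(t)=U(t)^{-T}\Lambda^{1/2}Q^{-1}\Lambda^{1/2}U(t)^{-1},\qquad
Q=\int F_s\big(U(s)^TU(s)\big)^{-1}F_s\,w_t(ds).
\end{equation}
By \eqref{diag}, $\int F_s^2\,w_t(ds)=I$. Hence $\|Q-I\|\le C\sup\|U-I\|$.

Group the indices $j$ by the value of $\lfloor\log\lambda_j(t)\rfloor$. By \eqref{diag} and the first claim of (b), there are at most $C\ell^3$ groups. Within a group, $(F_s)_{jj}^2$ is at most $3$ times the entry with the smallest $a_j$. Therefore $\int\|F_s\|^2w_t(ds)\le C\ell^3$, and $\nn{Q-Q'}\le C\ell^5\eta$.

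Replace the factors $U^{-1},Q^{-1},U^{-T}$ of \eqref{rep} by their primed versions, one at a time. Since $\|A^{-1/2}U^{-T}\Lambda^{1/2}\|^2=\|Q\|\le2$, and similarly for $A'$, we get
\[
D:=A-A'=AZ_1+A^{1/2}Z_2(A')^{1/2}+Z_3A',\qquad \nn{Z_i}\le C\ell^5\eta .
\]
Put $\omega(u)=\min\{1,1/u\}$, so that $\|A^*e^{-uA^*}\|\le\omega(u)$. Both $\|e^{-uA^*}A(s)\|$ and $\|e^{-uA^*}A(s)^{1/2}\|^2$ are at most $\omega(u)+\ell^4/s$, and the same holds for $A'$. Thus
\begin{equation}\label{low}
\nn{e^{-uA^*}D(s)e^{-uA^*}}\le C\ell^5\eta\,(\omega(u)+\ell^4/s).
\end{equation}

\emph{Smoothing.} Write $Z=\widehat E-\widehat E'$ and $\mathcal AV=A^*V+VA^*$. Subtracting the two equations gives
\[
\dot D=-\Gamma D-D\Gamma'-A(D+Z)-(D+Z)A'=-\mathcal A(D+Z)+R,
\]
where $\nn R\le C\ell^4(\nn D+\nn Z)/t$. Apply Duhamel's formula to $t^pD$ with $p=\ell^5$:
\[
D(t)=\int_{t_0}^t(s/t)^pe^{-(t-s)\mathcal A}\Big(\frac psD-\mathcal AZ+R\Big)(s)\,ds .
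\]
We have $\int_0^t\omega\le2\ell$ and $\int_{t_0}^t(s/t)^{p-1}ds/s\le2/p$. With $x=\sup_tt\nn D$, \eqref{low} now gives
\[
x\le Cp\ell^6\eta+C\ell\eta+C(x+\eta)/\ell .
\]
This proves (a).

For the rest of (b), take $\widehat E'=0$, $A'=\Lambda_\tau$ and the operator norm. By \eqref{rep} and the min--max principle, the ratios of corresponding eigenvalues are $1+O(\ell^2\eta)$. By (a), their differences are at most $\ell^C\eta/t$. Sum the smaller of the two bounds over the eigenvalues.
\end{proof}

\subsubsection*{A small sampling error implies convergence}
Call the data \emph{regular up to $t_1$} if $\Omega$ holds and $t\|E(t)\|\le\theta$ on $[t_0,t_1]$.
\begin{lemma}\label{boot}
If the data are regular up to $t_1\le T$, then
\begin{equation}\label{apriori}
t|\tau|\le\ell^2\quad\text{and}\quad t\|\Delta\|\le\ell^4\quad\text{on }[t_0,t_1],
\end{equation}
and $\int_{t_0}^{t_1}t^3\dot\tau^2\,dt\le\ell^C$.
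\end{lemma}
\begin{proof}
The crude bounds give \eqref{apriori} strictly for $t\le2t_0$. By continuity it suffices to assume \eqref{apriori} on $[t_0,t_1]$, and to deduce the integral bound and strict inequalities. Under this assumption $\|G\|\le2\ell^4/t$, and Lemma \ref{stab} applies to $A$ and $\Lambda_\tau$.

\emph{Step 1: the integral bound.} Since $\Delta\preceq A$, the positive part of $\Delta$ has trace at most $\ell^4k/t$. Also $|\tr\Delta|\le2|\tau|+\varepsilon\|\Delta\|_F$. Hence
\begin{equation}\label{nuc}
\|\Delta\|_*\le C\ell^4k/t,\qquad \varphi\le2\|\Delta\|_0^2\le C\ell^8k/t^2 .
\end{equation}
Put $V=-(GA+AG)$, $q=\ip V{HV}$ and $u=\frac12\ip\Sigma V$. Then $HV=uI+R$ with $R=V+\mathcal EV$, and $\|V\|_F^2+\|R\|_F^2+u^2\le Cq$. Differentiating along the vector field $V$ gives $\dot\tau=u$ and
\[
\dot\varphi=-4e,\qquad \dot e=-q-2\tr(G^3A),\qquad \dot q=-4\tr\big((HV)A(HV)\big)+8ue-4\tr(RGV).
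\]
Replacing $A$ by $\min\{A,I/t\}$ shows that $\tr((HV)A(HV))\ge u^2k/(2t)-Cq/t$. Therefore
\begin{equation}\label{energies}
\dot\varphi=-4e,\qquad \dot e\le-q+\frac{C\ell^4}te,\qquad \dot q\le-\frac ktu^2+\frac{C\ell^4}tq+\frac{16t}ke^2 .
\end{equation}
Along the actual path these relations hold up to additive errors $T^{-50}$, because $\|\dot A-V\|_F\le T^{-98}$ and the gradients of $\tau,\varphi,e,q$ in $A$ are at most $T^{20}$. The bounds below absorb such errors.

Fix $t\ge2t_0$ and cut $[t-t/\ell^5,t]$ into three equal parts. On this interval $k$ varies by a bounded factor, since the logarithms of the eigenvalues of $A$ move at speed at most $2\|\Gamma\|$. By \eqref{nuc} and the first relation in \eqref{energies}, $e\le\ell^Ck/t^3$ somewhere in the first part. By the second relation this bound persists up to time $t$, and $\int q\le\ell^Ck/t^3$ over the last two parts. So $q\le\ell^Ck/t^4$ somewhere in the second part. Integrating the third relation from that point gives $\int u^2\le\ell^C/t^3$ over the last part.

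We can cover $[2t_0,t_1]$ by $O(\ell^6)$ such last parts. For $t\le2t_0$ we have $|\dot\tau|\le d^4\le t^{-2}$. This proves the integral bound. The same computation with $H=H_0$ and $\Sigma=I$ proves it for $\bar\tau$.

\emph{Step 2: comparison of $b$ and $\bar b$.} Let $\vartheta=\ell^{C'}\theta$, with $C'$ a large absolute constant. We claim that $|b-\bar b|<\vartheta(1+\log(t/t_0))$; the right side is at most $1$. If not, let $t$ be the first time of equality, and let $\varsigma$ be the sign of $b-\bar b$ there. Then
\[
\varsigma(\tau-\bar\tau)(t)\ge\frac\vartheta t,\qquad
\varsigma\big[(b-\bar b)(t)-(b-\bar b)(s)\big]\ge\vartheta\,\frac{t-s}t\quad\text{for }s\le t .
\]
The first inequality forces $t\ge2t_0$, since $|\tau-\bar\tau|\le Cd$.

Let $\pi_j(ds)=\bar\lambda_j(t)e^{-2a_j(t-s)}\bar w_t(ds)$. By \eqref{diag} this is a probability measure, and
\[
\pi_j([t_0,s])=\exp\Big(-2\int_s^t\bar\lambda_j\Big),\qquad
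\frac{\bar\lambda_j(t)}{\lambda_j(t)}=\int e^{2[(b-\bar b)(t)-(b-\bar b)(s)]}\pi_j(ds).
\]
Lemma \ref{popl} bounds the derivative of $\log\bar\lambda_j(s)$ by $C\ell/s$. So $\pi_j$ gives mass at least $c$ to the set where $t-s\ge\min\{t/\ell,1/\bar\lambda_j(t)\}$. It follows that at time $t$,
\[
\varsigma(\bar\lambda_j-\lambda_j)\ge c\vartheta\ell^{-1}\min\{\bar\lambda_j,1/t\}.
\]
The eigenvalues of $\bar\Lambda$, $\Lambda_\tau$ and $A$ are comparable, by $|b-\bar b|\le1$ and Lemma \ref{stab}(b). Summing over $j$ gives
\[
\varsigma\big[2(\tau-\bar\tau)+\tr\bar\Lambda-\tr\Lambda_\tau\big]\ge c\vartheta k/(\ell t).
\]
By the definitions of $\tau$ and $\bar\tau$, the bracket equals $\ip{\Sigma-I}\Delta+\tr A-\tr\Lambda_\tau$. By \eqref{nuc} and Lemma \ref{stab}(b), its modulus is at most $\ell^C\theta k/t$. This is a contradiction for large $C'$.

\emph{Step 3: conclusion.} For $t\ge2t_0$, compare $(\tau-\bar\tau)(t)$ with its average over $[(1-x)t,t]$, where $x=\theta^{2/3}$. Steps 1 and 2 give
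\[
t|\tau-\bar\tau|(t)\le\ell^C(\theta/x+\sqrt x)\le1 .
\]
So $t|\tau|\le C\ell<\ell^2$ by Lemma \ref{popl}. Finally, Lemma \ref{stab} gives $t\|\Delta\|\le C\ell^3+\ell^C\theta<\ell^4$.
\end{proof}

\subsubsection*{The sampling error stays small}
Suppose that $\Omega$ holds but the data are not regular up to $T$. The function $tE(t)$ is $T^6$-Lipschitz, and its norm starts below $\theta$. Fix a time grid of mesh $T^{-10}$ starting at $t_0$, and a $1/4$-net of the unit sphere with at most $9^d$ points. Then there are a grid time $t_1$ and a net point $v$ such that
\begin{equation}\label{bad}
\text{the data are regular up to }t_1\quad\text{and}\quad t_1|v^TE(t_1)v|\ge\theta/3 .
\end{equation}

Put $\zeta=d^{-1/2}\ell^{-4}$. By Lemma \ref{boot}, $t\tau(t)$ is bounded by $\ell^2$ on $[t_0,t_1]$, and it is $\frac12$-H\"older in $\log t$ with constant $\ell^C$. Rounding its values at $d\ell^C$ points partitions such functions into at most $\exp(d\ell^C)$ classes of uniform diameter at most $\zeta$. Let $\mathcal B$ be the event that \eqref{bad} holds for given $t_1,v$ and that $t\tau(t)$ lies in a given class. There are at most $e^L$ such events, where $L=d\ell^C$. We show that each has probability at most $2e^{-4L}$.

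Write $X_i=z_i+g_iv$ with $z_i\perp v$. Form a second data set $X_i'=z_i+g_i'v$ with fresh standard Gaussians $g_i'$, labelled by the same teacher. Primes now refer to this data set. The two sets are conditionally i.i.d.\ given the $z_i$, so Jensen's inequality gives
\begin{equation}\label{jensen}
\PP(\mathcal B)^2\le\PP(\mathcal B\cap\mathcal B').
\end{equation}

Assume $\mathcal B\cap\mathcal B'$. Put $D=A-A'$ and $\Pi U=(I-vv^T)U(I-vv^T)$. The matrix $U-\Pi U$ has rank at most two, so $\|U-\Pi U\|_0\le C\|U\|$. Also $\Pi\mathcal E\Pi=\Pi\mathcal E'\Pi$ and $\Pi\Sigma=\Pi\Sigma'$, since these depend only on the $z_i$. Hence
\begin{align*}
\Pi(E-E')&=\Pi\mathcal E\Pi D+\Pi\mathcal E(\Delta-\Pi\Delta)-\Pi\mathcal E'(\Delta'-\Pi\Delta'),\\
\tr D&=2(\tau-\tau')-\ip{\Sigma-I}D-\ip{\Sigma-\Sigma'}{\Delta'-\Pi\Delta'}.
\end{align*}
By regularity, the rest of $E-E'$ has Frobenius norm at most $C\theta/t$. With \eqref{apriori}, we obtain on $[t_0,t_1]$
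\[
\|E-E'\|_F\le C\varepsilon\|D\|_0+1/t,\qquad \|D\|_0\le2\|D\|_F+1/t .
\]
Regard $A'$ as a solution of \eqref{ode} with the function $\tau$ and the forcing $\widehat E'+(\tau'-\tau)I$. Since $t|\tau-\tau'|\le\zeta$, Lemma \ref{stab}(a) applies in the Frobenius norm. It gives $\sup_tt\|D\|_0\le\ell^C(\varepsilon\sup_tt\|D\|_0+1)$, and therefore $t\|D\|_0\le\ell^C$.

At time $t_1$ we thus have $\|\Delta-\Pi\Delta'\|_0\le\ell^C/t_1$. With $r_i=z_i^T\Delta'(t_1)z_i$, this gives
\begin{equation}\label{decouple}
v^TE(t_1)v=\frac1{2N}\sum_ir_i(g_i^2-1)+O(\varepsilon\ell^C/t_1).
\end{equation}

The $r_i$ and the event $\mathcal B'$ are determined by the second data set, so they are independent of the $g_i$. On $\mathcal B'$, the bound $H'\preceq2H_0$ tested on rank-one projections gives $\|X_i'\|_2^2\le C\sqrt N$. Together with \eqref{apriori} and \eqref{nuc},
\[
\max_i|r_i|\le C\sqrt N\ell^4/t_1,\qquad \sum_ir_i^2=2N\ip{\Pi\Delta'}{H'\Pi\Delta'}\le CNd\ell^8/t_1^2 .
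\]
By Bernstein's inequality, with conditional probability at least $1-2e^{-8L}$, the first term on the right of \eqref{decouple} has modulus at most
\[
\frac{C\ell^4(\sqrt{Ld}+L)}{t_1\sqrt N}\le\frac{\varepsilon\ell^C}{t_1}.
\]
Since $\varepsilon\le\theta^2$, this contradicts \eqref{bad}. So $\PP(\mathcal B\cap\mathcal B')\le2e^{-8L}$, and \eqref{jensen} gives $\PP(\mathcal B)\le2e^{-4L}$.

By a union bound, the data are regular up to $T$ with probability at least $1-3e^{-cd}$. The first assertion of the theorem is then \eqref{apriori}. If $T\ge(d/\sigma)^2$, the last iterate with $hn\le T/2$ has $\varphi_n\le Cd^2\ell^8/T^2\le\sigma^2/8$. Lemma \ref{descent}(c) with $a=1/2$ gives the second assertion.\qed

\end{document}
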